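\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}

\title[Restricted Spatial Regression Beyond Gaussian Data]{Restricted Spatial Regression Beyond Gaussian Data:\\ Lower Bounds on the Length of Credible Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Khan and Calder showed that, for Gaussian data, restricted spatial regression (RSR) reproduces the non-spatial posterior mean and typically reduces the posterior variance. They suggested that similar results hold for counts. We determine how far this extension can go under flat priors on the regression coefficients, for smooth, bounded, strictly log-concave likelihoods with no unknown dispersion parameter. For saturated designs, such as a categorical exposure, the variance comparison is reversed in Poisson and logistic regression. No random effect shortens any equal-tailed credible interval, for any contrast, level or data set. We characterize this property: it holds if and only if all the observed information functions are multiples of one log-concave function. For binomial data this singles out the links $\omega\log\pi-\log(1-\pi)$ with $1/2\le\omega\le2$, and it excludes the probit. For Poisson regression on an arbitrary covariate we give an explicit lower bound on interval length that RSR models can approach. Finally, among exponential families with canonical link and unrestricted natural parameter, only the Gaussian always preserves the posterior mean. In the other families, under a nondegeneracy condition and as replication grows on a fixed map, a correctly specified RSR model attains nominal coverage while non-spatial coverage tends to zero for almost every coefficient vector.

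\medskip
\noindent{\sc Keywords:} Spatial Confounding; Count Data; Binary Data; Dispersive Order; Log-Concavity
\end{abstract}

\maketitle

\section{Introduction}

Restricted spatial regression (RSR) confines a spatial random effect to the orthogonal complement of the covariates. \citet{RHZ} introduced it for counts of stomach cancer in Slovenia, and \citet{HH} gave a reduced-rank version. The aim was to retain the non-spatial (NS) estimates of the regression coefficients while widening their credible intervals to reflect spatial dependence.

\citet{KC} showed that the widening typically does not occur for Gaussian data. The two posterior means coincide, and under a mild condition the RSR posterior variance is the smaller one. \citet{Hanks} had observed narrow RSR intervals in a geostatistical setting. Subsequent theory has concentrated on the linear model. \citet{ZV} proved a frequentist counterpart, \citet{Taylor} treated network random effects, and \citet{Bradley} related RSR to the unrestricted linear mixed model by a reparameterization. Many applications, however, involve counts or binary outcomes. Khan and Calder studied the Poisson case by simulation and found RSR and NS inference to be nearly identical. They suggested that their variance inequality may extend to non-Gaussian responses.

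There is an older reason to expect the opposite. \citet{RJ} showed that adjusting for a covariate in logistic regression does not reduce the asymptotic variance of the estimated effect of a binary exposure. \citet{Neuhaus} studied such efficiency comparisons in other generalized linear models. These are large-sample statements about fixed covariates. They do not order finite-sample posterior distributions, and they do not cover random effects whose dimension is comparable to the sample size.

This paper gives an exact comparison and identifies its limits. The main result, Theorem~\ref{main}, is a necessary and sufficient condition on the likelihood for random effects never to shorten a credible interval in a saturated design. Poisson and logistic regression satisfy the condition, and probit regression does not. For Poisson data, the conclusions of all three of Khan and Calder's theorems on means, variances and tails fail (Theorem~\ref{pois}). With a continuous covariate, shortening is possible, and Theorem~\ref{floor} gives a sharp bound on it for Poisson data. Theorem~\ref{rigid} shows that agreement of the posterior means characterizes the Gaussian among canonical exponential families, and that the coverage comparison can also be reversed.

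Section~\ref{back} describes the models, and Section~\ref{results} states the results. Section~\ref{examples} works through three examples, and Section~\ref{disc} discusses scope. Regularity conditions are listed in Appendix~\ref{cond} and proofs are given in Appendix~\ref{proofs}.

\section{Background}\label{back}

\subsection{Regression Models for Areal Data}
There are $n$ regions, and $X$ is an $n\times p$ design matrix of rank $p$ whose first column is $\mathbf 1$. Responses are independent given the linear predictor
\begin{equation}\label{model}
\eta=X\beta+u ,
\end{equation}
and the data from region $i$ have log-likelihood $\ell_i(\eta_i)$. Up to constants, a Poisson count with exposure $E_i>0$ has $\ell_i(\eta)=y_i\eta-E_ie^{\eta}$. A binomial count with $m_i$ trials and logit link has $\ell_i(\eta)=y_i\eta-m_i\log(1+e^\eta)$. We write $\cL$ for the set of log-likelihoods that a region can produce under a given response family and link.

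As in the theorems of \citet{KC}, $\beta$ has a flat prior. The NS model sets $u=0$. A \emph{random effect model} gives $u$ any $\sigma$-finite prior on $\R^n$ that does not depend on $\beta$. This includes the centered intrinsic conditional autoregression, with or without a heterogeneity term. An \emph{RSR model} is the special case
\begin{equation}\label{rsr}
u=W\delta,\qquad \delta\mid\tau\sim N\big(0,(\tau F)^{-1}\big),\qquad \tau\sim\text{Gamma},
\end{equation}
where $W$ is $n\times q$ of rank $q\ge1$, $F$ is positive definite, and $X^TW=0$. Marginally, $\delta$ has a multivariate $t$ distribution. The model of \citet{RHZ} has $q=n-p$, and that of \citet{HH} has smaller $q$.

For counts, \citet{RHZ} replace $X^TW=0$ by $X^THW=0$ with a diagonal weight matrix $H$. \citet{KC} take the weights to be the fitted NS means. Our finite-sample results compare posteriors at a fixed data set, so they allow the prior of $u$ to depend on the data in this way.

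\subsection{Comparing Posterior Distributions}
\citet{KC} prove three comparisons for Gaussian data with unknown error variance. Their Theorem~1 says that the RSR and NS posterior means of $\beta$ are equal. Their Theorem~2 gives a condition under which every RSR marginal variance is at most its NS counterpart. Their Theorem~3 says that, for $p=1$, the ratio of the RSR density to the NS density is bounded in both tails. They also point out that ordering variances does not order credible intervals. We therefore work with a stronger comparison, the dispersive order \citep{LT}.

\begin{defn}
For real random variables $S,T$ with distribution functions $G_S,G_T$, write $S\preceq T$ if
\[
G_S^{-1}(b)-G_S^{-1}(a)\le G_T^{-1}(b)-G_T^{-1}(a)\qquad\text{for all }0<a<b<1 .
\]
\end{defn}

If $S\preceq T$, every equal-tailed interval for $T$ is at least as long as the one for $S$ at the same level. Also $\Var S\le\Var T\le\infty$, because $\Var S=\frac12\iint\{G_S^{-1}(a)-G_S^{-1}(b)\}^2\,da\,db$.

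\begin{defn}
The design is \emph{saturated} if $X$ has exactly $p$ distinct rows.
\end{defn}

A saturated design divides the regions into $p$ groups of arbitrary size and spatial arrangement. Examples are a binary exposure, deprivation quintiles, and several factors with all their interactions. We write $\theta_g$ for the common value of $X\beta$ on group $g$. The map $\beta\mapsto\theta$ is linear and invertible, so every linear function of $\beta$ has the form $c^T\theta$.

\section{Consequences of Restriction for Non-Gaussian Data}\label{results}

\subsection{Spread of the Marginal Posterior Distribution}
Let $\theta^{NS}$ and $\theta^{RE}$ denote draws from the NS posterior and from the marginal posterior of a random effect model.

One small model serves as a test case. The \emph{four-region model} is the RSR model on the $2\times2$ lattice with
\[
X=[\mathbf 1\ \ z],\qquad z=(0,0,1,1)^T,\qquad W=(1,-1,1,-1)^T,
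\]
and any fixed choice of $F$ and of the gamma prior.

\begin{thm}\label{main}
Let $\cL$ satisfy the conditions in Appendix~\ref{condL}. The following are equivalent.
\begin{enumerate}
\item[(a)] For every saturated design, every random effect model, and every data set for which both posteriors are proper,
\[
c^T\theta^{NS}\preceq c^T\theta^{RE}\qquad\text{for all }c\in\R^p .
\]
\item[(b)] In the four-region model, the posterior variance of the slope is at least its NS value for every data set for which both posteriors are proper.
\item[(c)] There is a positive log-concave function $k$ on $\R$ such that $-\ell''$ is a constant multiple of $k$ for every $\ell\in\cL$.
\end{enumerate}
Suppose that (c) holds with $\log k$ strictly concave. Then in (a), $\Var(c^T\theta^{RE})>\Var(c^T\theta^{NS})$ whenever the prior gives positive mass to vectors $u$ that are non-constant on some group with $c_g\ne0$.

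\noindent\textit{Proof}: Appendix~\ref{pmain}.
\end{thm}

Condition (c) holds for Poisson regression, with $k(\eta)=e^\eta$. It holds for logistic regression, where $k$ is the strictly log-concave logistic density. With a log link and no offsets, it also holds for negative binomial and gamma responses with a common known shape. No assumption is made about the graph, the basis or the sample size.

The Gaussian family with known variance has constant $k$, and with equal variances its RSR and NS posteriors coincide. The reduction found by Khan and Calder thus comes entirely from estimating the error variance. The absence of such a parameter does not by itself prevent a reduction, as the next result shows.

\begin{cor}\label{links}
In each of the following cases let the inverse link be increasing and $C^3$ on $\R$, and identify links that differ by an increasing affine change of $\eta$.
\begin{enumerate}
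\item[(i)] Let binomial responses have success probability $\pi(\eta)\in(0,1)$, with $(\log\pi)''<0$ and $(\log(1-\pi))''<0$. Then (a)--(c) hold if and only if
\[
\eta=\omega\log\pi-\log(1-\pi)\qquad\text{for some }\omega\in[1/2,\,2].
\]
\item[(ii)] Let Poisson responses have rate $\mu(\eta)>0$, with $\mu''>0$ and $(\log\mu)''\le0$. Then (a)--(c) hold if and only if $\eta=\log\mu$.
\end{enumerate}
\noindent\textit{Proof}: Appendix~\ref{plinks}.
\end{cor}

The logit, $\omega=1$, is the only symmetric link in (i). All the links in (i) have exponential tails, so the probit and complementary log-log links are excluded.

For Poisson data the difference between the two posteriors can be written down. Let $y_{(g)}$ and $E_{(g)}$ be the total count and exposure of group $g$. The fitted NS means are $E_iy_{(g)}/E_{(g)}$, so the weighted restriction $X^THu=0$ becomes
\begin{equation}\label{weighted}
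\sum_{i\in g}E_iu_i=0\qquad\text{for every group }g .
\end{equation}
With equal exposures this is the unweighted restriction.

\begin{thm}\label{pois}
Consider Poisson regression with log link, a saturated design, and $y_{(g)}\ge1$ for every $g$. Let $u=W\delta$ satisfy \eqref{weighted}, where $\delta$ has any proper prior density.
\begin{enumerate}
\item[(a)] The posterior is proper, and $\theta^{RE}$ is distributed as $\theta^{NS}-\Delta$, where
\[
\Delta_g=\log\sum_{i\in g}\frac{E_i}{E_{(g)}}e^{u_i}\ \ge 0
\]
and $u$ is a posterior draw independent of $\theta^{NS}$.
\item[(b)] If $W$ has a nonzero row in group $g$, then every posterior quantile of $\theta_g$, and its posterior mean (possibly $-\infty$), is strictly below the NS value. Every equal-tailed interval for $\theta_g$ is strictly longer. If $W$ has rank $n-p$, the intervals for $c^T\theta$ are strictly longer whenever $c_g\neq0$ for some group with at least two regions.
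\item[(c)] If $p=1$, $\delta$ has the prior \eqref{rsr}, and $W^Ty\ne0$, then the ratio of the RSR posterior density to the NS posterior density tends to infinity as $\beta\to-\infty$.
\end{enumerate}
\noindent\textit{Proof}: Appendix~\ref{ppois}.
\end{thm}

For Gaussian data, RSR keeps the NS estimate and typically fails to increase the variance. For Poisson data with a categorical covariate, it always increases the variance of some group level and never keeps the whole NS estimate.

The next result drops the assumption of saturation. Rescale a non-constant covariate $z$ so that $\min_iz_i=0$ and $\max_iz_i=1$. Put $N=\sum_iy_i$ and $t=\sum_iz_iy_i$, and let $\psi_1$ be the trigamma function.

\begin{thm}\label{floor}
Consider Poisson regression with log link, arbitrary exposures, $\eta_i=\beta_0+\gamma z_i+u_i$, and $0<t<N$. Let $B\sim\text{Beta}(t,N-t)$.
\begin{enumerate}
\item[(a)] Every random effect model with a proper posterior satisfies
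\[
\log\frac{B}{1-B}\preceq\gamma^{RE},\qquad\text{and hence}\qquad \Var(\gamma^{RE})\ge\psi_1(t)+\psi_1(N-t).
\]
\item[(b)] Suppose that, after removing one region with $z_i=0$ and one with $z_i=1$, there remain covariate values strictly on each side of $\bar z=n^{-1}\sum_iz_i$. Then for all integers $0<t<N$ there are data with these totals, and a sequence of RSR models, whose interval lengths and variances converge to the bounds in (a).
\end{enumerate}
\noindent\textit{Proof}: Appendix~\ref{pfloor}.
\end{thm}

Further covariates with flat priors can be absorbed into $u$. Part (a) therefore applies to every slope of a Poisson regression with an intercept.

\subsection{Implications for Estimation and Coverage}
Longer intervals need not cover more often when their centers move. To compare coverage we fix the map and let each region carry $M$ replicates from an exponential family with canonical link and cumulant function $K$ (Appendix~\ref{condK}). For counts, $M$ is the common exposure or number of trials. For $c\in\R^p$, put $a_c=X(X^TX)^{-1}c$, and let $\circ$ denote the entrywise product.

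\begin{thm}\label{rigid}
In the setting of Appendix~\ref{condK}, fix any design and any RSR model \eqref{rsr} with $X^TW=0$.
\begin{enumerate}
\item[(a)] The RSR and NS posterior means of $\beta$ agree, for all $M$ and all data for which they exist, if and only if the family is Gaussian.
\end{enumerate}
In (b) and (c), the family is not Gaussian.
\begin{enumerate}
\item[(b)] Suppose $W^T\diag(a_c)W\neq0$. Generate the data from the RSR model with fixed $\beta$ and $\tau$. As $M\to\infty$, the coverage of the $1-\alpha$ equal-tailed RSR interval for $c^T\beta$ tends to $1-\alpha$. The coverage of the NS interval tends to $0$ for almost every $\beta$, and for every $\beta=(b,0,\dots,0)^T$ with $K'''(b)\ne0$.
\item[(c)] If $W^T(a_c\circ a_c)\ne0$, then for some $M$ and some data the RSR posterior variance of $c^T\beta$ is strictly below the NS variance. When $q=n-p$, such a $c$ exists if and only if the design is not saturated.
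\end{enumerate}
\noindent\textit{Proof}: Appendix~\ref{prigid}.
\end{thm}

When $q=n-p$, the condition in (b) holds as soon as $a_c$ has more than $2p$ nonzero entries. The reason is that a quadratic form vanishing on a subspace of codimension $p$ has rank at most $2p$. Consider Poisson data with all slopes zero, and a slope satisfying this condition. The NS interval excludes zero with probability tending to one, while the RSR interval does so with probability tending to $\alpha$. The recommendation to prefer the NS model on grounds of coverage and Type-S error therefore does not extend to counts in general.

The mechanism behind (a) and (b) is the omitted-covariate bias of nonlinear regression \citep{Gail}. Part (c) shows that saturation cannot be removed from Theorem~\ref{main}.

\section{Examples}\label{examples}

\subsection{Inflation for Poisson Counts}
Take two regions with unit exposures, an intercept, and $u=(\delta,-\delta)^T$. Give $\delta$ a flat prior, which is the limit $F\to0$ of \eqref{rsr}. For positive counts, the $e^{\eta_i}$ are independent $\text{Gamma}(y_i,1)$ variables under the posterior, and $\beta=(\eta_1+\eta_2)/2$. The variance ratio is
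\[
\frac{\Var(\beta^{RE})}{\Var(\beta^{NS})}=\frac{\psi_1(y_1)+\psi_1(y_2)}{4\psi_1(y_1+y_2)} .
\]
It is unbounded for $y_1=1$ and $y_2\to\infty$. The three data sets below have the same NS posterior.

\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$(y_1,y_2)$ & NS mean & RSR mean & Variance ratio\\ \hline
$(50,50)$ & 3.907 & 3.902 & 1.005\\
$(20,80)$ & 3.907 & 3.673 & 1.59\\
$(1,99)$ & 3.907 & 2.006 & 41.2\\ \hline
\end{tabular}
\end{center}

\subsection{Reduction with a Continuous Covariate}
Take $n\ge4$ regions with equal exposures, equally spaced $z_i$, and Poisson data with $t=N/2$. The NS posterior depends only on $(N,t)$. By Lemma~\ref{laplace} below, $N\Var(\gamma^{NS})\to12(n-1)/(n+1)$ as $N\to\infty$. By Theorem~\ref{floor}, the infimum of the variance ratio over these data sets and all RSR models converges, along even $N$, to
\[
\frac{n+1}{3(n-1)} .
\]
In this limit no basis reduces the variance by a factor of three or more. In the Gaussian model, by contrast, added basis vectors can drive the variance close to zero \citep[Section~3.2]{KC}.

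\subsection{Reduction with the Probit Link}
In the four-region model, let region 3 have $s$ successes in $s$ trials and region 4 have $s$ failures in $s$ trials. Large samples in regions 1 and 2 can fix $\delta$ at any value $\delta_0$. Steps 1 and 2 of Appendix~\ref{pmain} show that, as $s\to\infty$, the variance ratio for the slope then approaches $(\log\Phi)''(0)/(\log\Phi)''(\delta_0)$. This tends to $2/\pi\approx0.64$ as $\delta_0\to-\infty$. With the logit link, the ratio exceeds one for every data set with proper posteriors.

\section{Discussion}\label{disc}

Whether orthogonal smoothing narrows credible intervals depends on the likelihood and the design. For Poisson or logistic regression on a categorical covariate, the original expectation of \citet{RHZ} that uncertainty does not decrease is correct. Orthogonality plays no part in this, since the conclusion holds for every random effect. The expectation that the point estimates are preserved is the one that fails.

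These results do not show that RSR is appropriate when the true spatial effect is unrestricted, because Theorem~\ref{rigid}(b) assumes correct specification. They also do not directly contradict the Poisson simulations of \citet{KC}, which use continuous covariates and moderate counts. They do show that the agreement seen in those simulations is not a general property of the models. Unknown dispersion parameters and informative priors on $\beta$ are not covered. A sharp analogue of Theorem~\ref{floor} for logistic regression is not obtained here.

\appendix

\section{Conditions}\label{cond}

\subsection{Conditions on the Likelihood}\label{condL}
\begin{enumerate}
\item Every $\ell\in\cL$ is $C^3$ on $\R$, is bounded above, and has $\ell''<0$ everywhere.
\item $\cL$ is closed under addition.
\item For each $b\in\R$, some member of $\cL$ has positive derivative at $b$ and some member has negative derivative at $b$.
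\end{enumerate}
The second condition allows independent replicates within a region. The third holds whenever the score has mean zero and positive variance.

\subsection{Replicated Exponential Families}\label{condK}
Each region has $M$ independent observations with density $\exp\{y\eta_i-K(\eta_i)\}$ with respect to a measure that is not a point mass. We assume that $K$ is finite on $\R$. It is then real analytic with $K''>0$, and the family is Gaussian exactly when $K'''\equiv0$.

\section{Proofs of Theorems}\label{proofs}

\subsection{Preliminary Lemmas}
If $S$ has a positive continuous density $f_S$ on $\R$, let $I_S(v)=f_S(G_S^{-1}(v))$ for $0<v<1$. Since $(G_S^{-1})'=1/I_S$, two such variables satisfy
\[
S\preceq T\iff I_T\le I_S .
\]
When $f_S$ is log-concave, $I_S$ is concave \citep{Bobkov}, because its derivative is $(\log f_S)'\circ G_S^{-1}$. For the same reason, $I_S$ is strictly concave when $f_S$ is strictly log-concave.

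The first lemma uses a maximum principle, in the spirit of the contraction theorem of \citet{Caff}. Its hypothesis compares curvatures only at points where the slopes agree.

\begin{lemma}[Curvature Comparison]\label{curv}
Let $S$ and $T$ have densities $e^{-U_0}$ and $e^{-U}$ on $\R$, where $U_0,U$ are $C^2$ with positive second derivatives. Suppose that
\[
U'(x)=U_0'(x_0)\quad\Longrightarrow\quad U''(x)\le U_0''(x_0).
\]
Then $S\preceq T$. If the last inequality is always strict, then $\Var S<\Var T$.
\end{lemma}

\begin{proof}
At $x=G_T^{-1}(v)$, differentiation gives
\[
I_T'(v)=-U'(x),\qquad I_T''(v)=-U''(x)/I_T(v).
\]
The same formulas hold for $S$ at $x_0=G_S^{-1}(v)$. A log-concave density vanishes at $\pm\infty$, so $I_S$ and $I_T$ tend to zero at both ends of $(0,1)$.

If $I_T-I_S$ were positive somewhere, it would have a positive interior maximum at some $v$. There $U'(x)=U_0'(x_0)$, and so
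\[
I_T''(v)=-\frac{U''(x)}{I_T(v)}>-\frac{U_0''(x_0)}{I_S(v)}=I_S''(v).
\]
This is impossible at a maximum. Hence $I_T\le I_S$.

If $I_T\equiv I_S$, the formulas give equal curvatures at equal slopes. Under the strict hypothesis we therefore have $I_T<I_S$ on some interval. The quantile formula for the variance then gives strict inequality.
\end{proof}

Part (a) of the next lemma is a known property of the dispersive order \citep[see][]{LT}. We include its proof for completeness.

\begin{lemma}[Sums and Mixtures]\label{mix}
Let $S$, $T$ and $T_u$ have positive continuous densities on $\R$.
\begin{enumerate}
\item[(a)] If $S\preceq T$ and $Z$ is independent of them with a positive log-concave density, then $S+Z\preceq T+Z$.
\item[(b)] If $f_S$ is log-concave and $S\preceq T_u$ for every $u$, then $S\preceq T$ for every mixture $T$ of the $T_u$.
\item[(c)] If $f_S$ is strictly log-concave and $Z$ is independent of $S$ and not almost surely constant, then $I_{S+Z}<I_S$ on $(0,1)$.
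\end{enumerate}
\end{lemma}

\begin{proof}
(a) The relation $S\preceq T$ says that $G_T^{-1}-G_S^{-1}$ is nondecreasing. For $a\in\R$, put $D_a(x)=G_S(x-a)-G_T(x)$. At $x=G_T^{-1}(v)$ it has the sign of $G_T^{-1}(v)-G_S^{-1}(v)-a$. Thus $S\preceq T$ if and only if no $D_a$ takes a negative value to the right of a positive value.

Adding $Z$ replaces $D_a$ by $D_a*f_Z$. If $D_a$ has one sign, so does the convolution. Otherwise there is $x_0$ with $D_a\le0$ to its left and $D_a\ge0$ to its right. By log-concavity, $f_Z(s-x)/f_Z(s-x_0)$ is nondecreasing in $s$ for $x>x_0$ and nonincreasing for $x<x_0$. Hence $(D_a*f_Z)(s)/f_Z(s-x_0)$ is nondecreasing in $s$, and the sign condition is preserved.

(b) Let $\nu$ be the mixing distribution. Jensen's inequality gives
\[
f_T(x)=\int I_{T_u}(G_{T_u}(x))\,\nu(du)\le\int I_S(G_{T_u}(x))\,\nu(du)\le I_S(G_T(x)).
\]
The component densities are bounded by $\max I_S$, so $f_T$ is continuous and positive. Thus $I_T\le I_S$.

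(c) Apply the same display to the translates of $S$. Jensen's inequality is now strict, because $I_S$ is strictly concave and $G_S(x-Z)$ is not constant.
\end{proof}

We also use Laplace's method in the following standard form.

\begin{lemma}[Laplace Approximation]\label{laplace}
Let $\Lambda_M$ be concave $C^2$ functions on $\R^d$ such that $\Lambda_M/M\to\Lambda$ in $C^2$ on compact sets. Suppose $\Lambda$ has a maximizer $\xi_0$ with negative definite Hessian $-J$. Let $\phi\ge0$ be continuous, with at most polynomial growth and $\phi(\xi_0)>0$. Then for large $M$, $\Lambda_M$ has a unique maximizer $\hat\xi_M$, and $\hat\xi_M\to\xi_0$. Under the density proportional to $\phi e^{\Lambda_M}$, the vector $\sqrt M(\xi-\hat\xi_M)$ converges to $N(0,J^{-1})$ in distribution and in all moments.
\end{lemma}

\begin{proof}
On a fixed ball around $\xi_0$, the Hessians of $\Lambda_M/M$ are eventually uniformly negative definite. Together with uniform convergence, this gives the assertions about $\hat\xi_M$. Concavity then gives, for some $\epsilon>0$,
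\[
\Lambda_M(\xi)-\Lambda_M(\hat\xi_M)\le-\epsilon M\min\{|\xi-\hat\xi_M|^2,\ |\xi-\hat\xi_M|\}.
\]
Put $\xi=\hat\xi_M+h/\sqrt M$. The left side converges to $-h^TJh/2$ and is at most $-\epsilon\min(|h|^2,|h|)$. Dominated convergence completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{pmain}
For a positive $C^1$ function $k$, choose $K$ with $K''=k$. Define the variance function $V$ on the range of $K'$ by $V(K'(\eta))=k(\eta)$. Then $V'(K'(\eta))=(\log k)'(\eta)$. Hence $V$ is concave, or strictly concave, exactly when $\log k$ is.

\begin{proof}[(c) implies (a)]
We compare the posteriors one group at a time with $u$ fixed, then add over groups, and finally mix over $u$.

By (c), $\ell_i(\eta)=s_i\eta-m_iK(\eta)+\text{const}$ with $m_i>0$. Given $u$ and the data, the $\theta_g$ are independent. Fix a group, and let $m$ and $s$ be the sums of $m_i$ and $s_i$ over it. Up to constants, the negative log densities of $\theta_g$ given $u$, and under the NS model, are
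\[
U(x)=\sum_{i\in g}m_iK(x+u_i)-sx,\qquad U_0(x)=mK(x)-sx .
\]
Their derivatives have the same limits at $\pm\infty$. Since $e^{-U_0}$ is integrable, so is $e^{-U}$.

If $U'(x)=U_0'(x_0)$, then $K'(x_0)=\sum_{i\in g}(m_i/m)K'(x+u_i)$. Concavity of $V$ gives
\begin{equation}\label{jensen}
U''(x)=\sum_{i\in g}m_iV\big(K'(x+u_i)\big)\le mV\big(K'(x_0)\big)=U_0''(x_0).
\end{equation}
Lemma~\ref{curv} yields $\theta_g^{NS}\preceq(\theta_g^{RE}\mid u)$.

The order is preserved when both sides are multiplied by $c_g$. All these distributions are log-concave, and log-concavity is preserved by convolution. For $c\neq 0$ we can therefore replace the nonzero summands of $c^T\theta^{NS}$ one at a time, using Lemma~\ref{mix}(a). This gives $c^T\theta^{NS}\preceq(c^T\theta^{RE}\mid u)$ for every $u$. Lemma~\ref{mix}(b), with the posterior of $u$ as mixing distribution, proves (a).

If $V$ is strictly concave and $u$ is non-constant on $g$, then \eqref{jensen} is strict. Lemma~\ref{curv} gives $\Var(\theta_g^{RE}\mid u)>\Var\theta_g^{NS}$. The prior and posterior of $u$ have the same null sets, and
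\[
\Var(c^T\theta^{RE})\ge\sum_gc_g^2\,\mathrm E\Var(\theta_g^{RE}\mid u).
\]
This proves the final assertion of the theorem.
\end{proof}

Statement (a) implies (b) because the dispersive order implies the variance order.

\begin{proof}[(b) implies (c)]
We use regions 1 and 2 to fix $\delta$, and then vary the data in regions 3 and 4.

Let $\mathcal K$ be the set of finite positive linear combinations of members of $\cL$. For $\lambda=\sum_jr_j\ell^{(j)}\in\mathcal K$, the function $\lambda^{[M]}=\sum_j\lceil Mr_j\rceil\ell^{(j)}$ belongs to $\cL$, and $\lambda^{[M]}/M\to\lambda$ in $C^2$ on compact sets. By the third condition in Appendix~\ref{condL}, for each $b$ there is $\lambda_b\in\mathcal K$ with $\lambda_b'(b)=0$.

\smallskip
\noindent\emph{Step 1: Fixing $\delta$.} Take $\ell_3,\ell_4\in\cL$ with $e^{\ell_3+\ell_4}$ integrable. Both functions are concave and bounded above, and in each tail at least one of them decreases linearly or faster. Hence, for some $C$ and $\epsilon>0$,
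\begin{equation}\label{tail}
\ell_3(x+\delta)+\ell_4(x-\delta)\le C-\epsilon(|x|-|\delta|)_+ .
\end{equation}
Let $v(\delta)$ be the variance of the density in $x$ proportional to the exponential of the left side. We claim that
\begin{equation}\label{pin}
v(\delta_0)\ge v(0)\qquad\text{for every }\delta_0 .
\end{equation}

Give regions 1 and 2 the log-likelihoods $\ell_1=\lambda_{\delta_0}^{[M]}$ and $\ell_2=\lambda_{-\delta_0}^{[M]}$. Let $\theta_0,\theta_1$ be the two group levels, and let $f$ be the prior density of $\delta$. By \eqref{tail}, the functions
\[
\phi_j(\delta)=f(\delta)\int x^je^{\ell_3(x+\delta)+\ell_4(x-\delta)}\,dx,\qquad j=0,1,2,
\]
are continuous with at most polynomial growth, and $\phi_0>0$. The posterior density of $(\theta_0,\delta)$ is proportional to $\phi_0e^{\Lambda_M}$, where $\Lambda_M=\ell_1(\theta_0+\delta)+\ell_2(\theta_0-\delta)$.

By Lemma~\ref{laplace}, the densities proportional to $e^{\Lambda_M}$ and to $\phi_0e^{\Lambda_M}$ both concentrate at $(0,\delta_0)$, with convergence of all moments. Therefore $\Var(\theta_0\mid y)\to0$ and
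\[
\mathrm E(\theta_1^j\mid y)=\frac{\iint\phi_je^{\Lambda_M}}{\iint\phi_0e^{\Lambda_M}}\longrightarrow\frac{\phi_j(\delta_0)}{\phi_0(\delta_0)} .
\]
The RSR variance of the slope $\theta_1-\theta_0$ thus tends to $v(\delta_0)$. Under the NS model the two levels are independent, the variance of $\theta_0$ tends to zero, and that of $\theta_1$ equals $v(0)$. Both posteriors are proper for large $M$, so (b) gives \eqref{pin}.

\smallskip
\noindent\emph{Step 2: Passing to curvature.} Let $\lambda,\tilde\lambda\in\mathcal K$ be such that $\lambda+\tilde\lambda$ has a maximizer $b$. As in \eqref{tail}, the function $\lambda(x+\delta)+\tilde\lambda(x-\delta)$ has a unique maximizer $x(\delta)$. It is $C^1$ in $\delta$ by the implicit function theorem. Put
\[
J(\delta)=-\lambda''(x(\delta)+\delta)-\tilde\lambda''(x(\delta)-\delta).
\]
For $\ell_3=\lambda^{[M]}$ and $\ell_4=\tilde\lambda^{[M]}$, Lemma~\ref{laplace} gives $Mv(\delta)\to1/J(\delta)$. By \eqref{pin},
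\begin{equation}\label{J}
J(\delta)\le J(0)\qquad\text{for every }\delta .
\end{equation}

\smallskip
\noindent\emph{Step 3: Proportionality.} Put $d_\pm=x'(0)\pm1$. Differentiating the equation for $x(\delta)$, and using $J'(0)=0$, gives
\[
\lambda''(b)d_++\tilde\lambda''(b)d_-=0,\qquad \lambda'''(b)d_++\tilde\lambda'''(b)d_-=0 .
\]
Since $(d_+,d_-)\ne(0,0)$, we obtain
\[
\frac{\lambda'''(b)}{\lambda''(b)}=\frac{\tilde\lambda'''(b)}{\tilde\lambda''(b)}\qquad\text{whenever }\lambda'(b)+\tilde\lambda'(b)=0 .
\]
After rescaling, this applies to any two members of $\cL$ whose derivatives at $b$ have opposite signs. All members with nonzero derivative at $b$ therefore have the same ratio there, and so does $\lambda_b$ when it is formed from two of them. A member with zero derivative at $b$ can be paired with this $\lambda_b$. Thus $(\log(-\ell''))'$ is the same function for every $\ell\in\cL$, and all the $-\ell''$ are multiples of one positive $C^1$ function $k$.

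\smallskip
\noindent\emph{Step 4: Log-concavity.} After rescaling, $\lambda_b(\eta)=K'(b)\eta-K(\eta)+\text{const}$. Apply \eqref{J} with $\lambda=\lambda_{b_1}$, $\tilde\lambda=\lambda_{b_2}$ and $\delta=(b_1-b_2)/2$. Here $x(\delta)=(b_1+b_2)/2$, while $K'(x(0))=\{K'(b_1)+K'(b_2)\}/2$. Hence
\[
V(K'(b_1))+V(K'(b_2))\le2V\Big(\frac{K'(b_1)+K'(b_2)}2\Big).
\]
The function $V$ is continuous and midpoint concave, so it is concave. Therefore $k$ is log-concave.
\end{proof}

\subsection{Proof of Corollary~\ref{links}}\label{plinks}
\begin{proof}
In both cases the conditions in Appendix~\ref{condL} hold, so it suffices to check (c).

(i) The log-likelihoods are the nonzero combinations of $\log\pi$ and $\log(1-\pi)$ with nonnegative integer coefficients. Their second derivatives are proportional exactly when $(\log(1-\pi))''=\omega(\log\pi)''$ for some $\omega>0$. Equivalently, the increasing function $\omega\log\pi-\log(1-\pi)$ is affine in $\eta$. We may take it to equal $\eta$.

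Put $D=\omega(1-\pi)+\pi$, so that $\pi'=\pi(1-\pi)/D$. For $K=-\log\pi$, the quantity $r=-K'=(1-\pi)/D$ ranges over $(0,1/\omega)$, and
\[
K''=\frac{\pi(1-\pi)}{D^3}=r(1-\omega r)\{1+(1-\omega)r\}.
\]
The second derivative of this polynomial in $r$ is $2(1-2\omega)-6\omega(1-\omega)r$. It is affine in $r$, with endpoint values $2-4\omega$ and $2\omega-4$. So $V$ is concave if and only if $1/2\le\omega\le2$.

(ii) The log-likelihoods are $y\log\mu-E\mu$, with $y=0,1,\dots$ and $E>0$. Proportionality means $(\log\mu)''=-\omega\mu''$ for some $\omega\ge0$, so we may take $\eta=\log\mu+\omega\mu$. For $K=\mu$ we find $r=K'=\mu/(1+\omega\mu)$ and $V(r)=r(1-\omega r)^2$. If $\omega=0$, then $V$ is linear. If $\omega>0$, then $r$ ranges over $(0,1/\omega)$ and $V''(r)\to2\omega>0$ at the right endpoint, so $V$ is not concave.
\end{proof}

\subsection{Proof of Theorem~\ref{pois}}\label{ppois}
\begin{proof}
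(a) We use the multinomial--Poisson factorization \citep[see][]{Baker}. Integrating out $\theta$ leaves a likelihood for $u$ proportional to
\[
\prod_g\prod_{i\in g}\Big(\frac{E_ie^{u_i}}{\sum_{j\in g}E_je^{u_j}}\Big)^{y_i}\le1 ,
\]
so the posterior is proper. Given $u$, the variables $e^{\theta_g}\sum_{i\in g}E_ie^{u_i}$ are independent $\text{Gamma}(y_{(g)},1)$. Their joint law does not depend on $u$. Hence $\theta+\Delta$ is independent of $u$ and has the NS posterior law. By \eqref{weighted} and Jensen's inequality, $\Delta_g\ge0$, with equality only if $u$ vanishes on $g$.

(b) The posterior of $\delta$ has a density. If $W$ has a nonzero row in $g$, it follows that $\Delta_g>0$ almost surely. This lowers the mean and every quantile strictly. Also, $\Delta_g$ is a non-constant analytic function of $\delta$, so it is not almost surely constant. When $W$ has rank $n-p$, the same holds for $c^T\Delta$: it is zero at $u=0$ and nonzero at any nonzero admissible $u$ supported on one group with $c_g\neq0$.

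The density of $c^T\theta^{NS}$ is positive and log-concave. It is real analytic, because the characteristic function of a log-gamma variable decays exponentially. Its logarithm therefore cannot be affine on an interval, and so is strictly concave. Lemma~\ref{mix}(c) shows that the intervals are strictly longer.

(c) The ratio of the densities is a positive constant times the prior expectation
\[
\mathrm E\exp\Big\{y^Tu-e^{\beta}\sum_iE_i(e^{u_i}-1)\Big\}.
\]
By Fatou's lemma, the lower limit of this expectation as $\beta\to-\infty$ is at least $\mathrm E\exp(y^TW\delta)$. That is infinite, since $y^TW\delta$ is a nondegenerate scaled $t$ variable.
\end{proof}

\subsection{Proof of Theorem~\ref{floor}}\label{pfloor}
\begin{proof}
(a) Integrate out $\beta_0$. Up to constants, the negative log densities of $\gamma$ given $u$, and of $\log\{B/(1-B)\}$, are
\[
U(\gamma)=N\log\sum_iE_ie^{u_i+\gamma z_i}-t\gamma,\qquad U_0(\gamma)=N\log(1+e^\gamma)-t\gamma .
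\]
Both densities are proper because $0<t<N$.

Let $r$ and $\sigma^2>0$ be the mean and variance of the $z_i$ under weights proportional to $E_ie^{u_i+\gamma z_i}$. Then $U'(\gamma)=Nr-t$ and $U''(\gamma)=N\sigma^2$. Since $z_i^2\le z_i$, we have $\sigma^2\le r(1-r)$. At the point where $U_0'=Nr-t$, we have $U_0''=Nr(1-r)$. Lemma~\ref{curv} therefore applies for every $u$, and Lemma~\ref{mix}(b) gives the ordering. Finally, $\log\{B/(1-B)\}$ is a difference of independent log-gamma variables with shapes $t$ and $N-t$, which gives its variance.

(b) Label the two removed regions 1 and 2, with $z_1=0$ and $z_2=1$. Give them counts $N-t$ and $t$, and give all other regions zero counts. By assumption there are $v_3,\dots,v_n>0$ with $\sum v_i=n$ and $\sum v_iz_i=n\bar z$. Put $v_1=v_2=0$ and $W=\mathbf 1-v$. Then $W\neq0$ and $X^TW=0$.

Under \eqref{rsr} with scalar $F$, we can write $\delta=T/\sqrt F$, where $T$ has a fixed symmetric continuous distribution. The posterior density of $\gamma$ is proportional to
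\[
\mathrm E_T\Big[e^{t\gamma}\Big(E_1+E_2e^\gamma+\sum_{i\ge3}E_ie^{\gamma z_i-v_iT/\sqrt F}\Big)^{-N}\Big].
\]
The bracket is bounded by $h(\gamma)=e^{t\gamma}(E_1+E_2e^\gamma)^{-N}$. As $F\to0$, it tends to $h(\gamma)$ when $T>0$ and to zero when $T<0$. By dominated convergence, the posterior converges in total variation and in all moments to the density proportional to $h$. This is the law of a translate of $\log\{B/(1-B)\}$.
\end{proof}

\subsection{Proof of Theorem~\ref{rigid}}\label{prigid}
\begin{proof}
Fix $(\beta,\delta)$ and generate data at $\eta=X\beta+W\delta$. Almost surely, the regional averages converge to $K'(\eta_i)$. Lemma~\ref{laplace} then applies to both models. In what follows, $K'$ and $K''$ act entrywise on vectors.

The RSR posterior concentrates at $(\beta,\delta)$. With $D=\diag K''(\eta)$,
\begin{equation}\label{vrsr}
M\Var(\beta^{RE})\to\big\{X^TDX-X^TDW(W^TDW)^{-1}W^TDX\big\}^{-1}.
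\end{equation}
The NS posterior concentrates at the solution $\beta^*$ of
\begin{equation}\label{pseudo}
X^TK'(X\beta^*)=X^TK'(\eta),
\end{equation}
and $M\Var(\beta^{NS})\to\{X^T\diag K''(X\beta^*)X\}^{-1}$. The solution exists and is unique because each function $x\mapsto K'(\eta_i)x-K(x)$ is strictly concave and tends to $-\infty$ in both directions. By the implicit function theorem, $\beta^*$ is analytic in $(\beta,\delta)$.

Now take $\beta=(b,0,\dots,0)^T$, and put $u=W\delta$ and $\kappa=K'''(b)/K''(b)$. Expanding \eqref{pseudo} and using $X^Tu=0$ gives
\begin{equation}\label{expand}
\beta^*-\beta=\frac\kappa2(X^TX)^{-1}X^T(u\circ u)+O(|\delta|^3).
\end{equation}

(a) For Gaussian data, $X^TW=0$ makes the likelihood factor into a function of $\beta$ and a function of $\delta$. The two posteriors of $\beta$ then coincide. Conversely, if the means always agree, then $\beta^*=\beta$ for all $(\beta,\delta)$. The intercept row of \eqref{pseudo} gives $\sum_iK'(b+sw_i)=nK'(b)$ for all $b$ and $s$, where $w$ is a column of $W$. Differentiating twice at $s=0$ gives $K'''(b)|w|^2=0$ for all $b$.

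(b) Given $\delta$, the maximum likelihood estimator of $(\beta,\delta)$ is asymptotically normal, by the central limit theorem for the regional averages and the delta method. Its limiting covariance is the inverse information, which is also the limiting posterior covariance in Lemma~\ref{laplace}. The conditional coverage of the RSR interval therefore tends to $1-\alpha$. Dominated convergence removes the conditioning.

The NS interval shrinks to the point $c^T\beta^*$. By \eqref{expand}, the quadratic term of $c^T(\beta^*-\beta)$ is $\frac\kappa2\delta^TW^T\diag(a_c)W\delta$. When $K'''(b)\neq0$, this analytic function of $\delta$ is not identically zero. It is therefore nonzero almost everywhere, and NS coverage tends to zero. Since such a $b$ exists, $c^T(\beta^*-\beta)$ is also a nonzero analytic function of $(\beta,\delta)$ jointly. Fubini's theorem gives the assertion for almost every $\beta$.

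(c) Choose $b$ with $\kappa\ne0$. We have $D=K''(b)\{I+\kappa\diag(u)\}+O(|\delta|^2)$, so $X^TDW=O(|\delta|)$. By \eqref{vrsr} and \eqref{expand},
\begin{align*}
K''(b)\lim_M M\Var(c^T\beta^{RE})&=|a_c|^2-\kappa\,\delta^TW^T(a_c\circ a_c)+O(|\delta|^2),\\
K''(b)\lim_M M\Var(c^T\beta^{NS})&=|a_c|^2+O(|\delta|^2).
\end{align*}
If $W^T(a_c\circ a_c)\ne0$, a small $\delta$ in a suitable direction makes the first limit strictly smaller. This gives the required data for large $M$.

Finally, let $q=n-p$. As $c$ varies, $a_c$ ranges over the column space of $X$. Thus $W^T(a_c\circ a_c)=0$ for all $c$ exactly when this space is closed under entrywise squares. By polarization, this is the same as closure under entrywise products. In that case the space contains every polynomial in the columns of $X$, including the indicator of each distinct row. There are then at most $p$ distinct rows, so the design is saturated. Conversely, the column space of a saturated design consists of all vectors that are constant on groups, and it is closed under squares.
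\end{proof}

\end{document}
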